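# Smoothed Low-Dimensional Latent Conditioning Makes Deep Random Dual-Unitary Circuits Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent-conditioned parameterized quantum circuits (LPQCs) can represent any distribution over quantum states. Learning a deep one appears hopeless, because even a single output of a deep random circuit is conjectured to be hard to learn. We show that an ensemble can be much easier to learn than its members. We consider pure states prepared by brickwork circuits of any polynomial depth on a ring, with a fixed entangling dual-unitary gate, such as iSWAP, and unknown Haar-random single-qubit gates. The rotation angles are an unknown Lipschitz function of a latent variable, plus an inverse-polynomially small random linear term. The latent variable has fixed dimension and bounded density on a cube. From polynomially many unlabeled samples, each available in polynomially many copies, we learn in polynomial time an LPQC, possibly larger than the target, that is close to it in the 1-Wasserstein distance. The key result is that two sufficiently close members of the ensemble reveal a circuit preparing one of them. Our algorithm needs only estimates of overlaps between data states. In the same query model, a single member cannot be learned efficiently at any superlogarithmic depth.

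## I. Introduction

Quantum data often come as a family of related states, indexed by a few hidden variables such as a molecular geometry or a coupling constant. A generative model should learn the whole family and then prepare samples from it on demand.

Tran, Chinzei, Endo and Oshima [1] proposed LPQCs for this task. In an LPQC, a classical neural network maps a random latent variable to the angles of a circuit. They proved that LPQCs are universal approximators in the 1-Wasserstein distance. They also conjectured that a low-dimensional latent variable alleviates barren plateaus [2], and proved gradient bounds at special initializations. These results leave open whether deep LPQCs can be learned in polynomial time.

There is a strong reason for doubt. Efficient algorithms for learning the output of a random brickwork circuit stop at logarithmic depth [3], and the problem is conjectured to be hard at depth $\log^2 n$ [4]. Learning an ensemble seems to require solving many such problems.

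We prove that latent variation can remove this obstacle. Two nearby samples define a tangent vector to the ensemble, and an overlap measurement between them reads off the operator that generates it. The states have almost no local structure, but this operator does. For dual-unitary entanglers, its two- and three-qubit components identify the last layer of the circuit. We undo that layer and repeat. An exact cancellation keeps the errors from growing with depth, although the gates are continuous parameters.

This gives a polynomial-time learner for random dual-unitary circuits on a ring with a smoothed generator of fixed latent dimension (Theorems 1 and 2). It needs no warm start, no latent labels and no finite set of candidate gates. We also prove that the comparison between samples is essential among algorithms that use overlap estimates (Theorem 10).

## II. Preliminaries

We write $\psi=|\psi\rangle\langle\psi|$ and $\sigma=(X,Y,Z)$. The normalized trace is $\tau(A)=2^{-n}\operatorname{Tr}A$, and $\|A\|_\tau=\tau(A^\dagger A)^{1/2}$. An unmarked norm is the operator norm. For distributions $Q,Q'$ over states,
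$$
\mathcal W_1(Q,Q')=\inf_\pi\ \mathbb E_{(\rho,\rho')\sim\pi}\ \tfrac12\|\rho-\rho'\|_1,
$$
where $\pi$ ranges over couplings.

*The circuit.—* Fix $J\in(0,\pi/4]$ and let
$$
G=\mathrm{SWAP}\cdot e^{-iJZ\otimes Z}.
$$
A gate is dual-unitary if it remains unitary when space and time are exchanged. Up to single-qubit gates, every dual-unitary two-qubit gate is SWAP or has the form $G$ [5]. Examples are iSWAP and the idealized Sycamore gate [6].

Place an even number $n$ of qubits on a ring. Layer $t$ applies $G$ to the positions $(i,i+1)$ with $i\equiv t-1 \pmod 2$. We let qubit labels follow the swaps. Each qubit is then a *right-mover* or a *left-mover*, and advances one position per layer. Up to a known final permutation, the circuit is
$$
U=R_LC_LR_{L-1}\cdots C_1R_0,\qquad R_t=\bigotimes_q u_{q,t}. \tag{1}
$$
Here $u_{q,t}\in\mathrm{SU}(2)$, and $C_t$ applies $C_{ab}=e^{-iJZ_aZ_b}$ to each right-mover $a$ and left-mover $b$ that cross in layer $t$. There are $K=n(L+1)$ locations $e=(q,t)$. The input is $|0^n\rangle$.

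*The target ensemble.—* Draw the $u_e$ independently from the Haar measure, and fix arbitrary unit vectors $\nu_e\in\mathbb R^3$. For $z\in[0,1]^d$, let $\psi(z)$ be the output of (1) with $u_e$ replaced by
$$
u_e\,e^{-i\theta_e(z)\,\nu_e\cdot\sigma},\qquad \theta(z)=f(z)+\mu Wz. \tag{2}
$$
The map $f:[0,1]^d\to\mathbb R^K$ is fixed and has $\Lambda$-Lipschitz coordinates, with $\Lambda\ge1$. It may be any neural network with this property. The $K\times d$ matrix $W$ has independent standard Gaussian entries, and $0\le\mu\le1$. This term plays the role of the perturbation in smoothed analysis [7].

The target $Q$ is the law of $\psi(z)$ when $z$ is drawn from a prior density $r\le\Lambda$. The gates $u_e$ and the matrix $W$ are drawn once and are shared by all samples.

*The learning task.—* The learner receives independent samples $\psi(z_1),\dots,\psi(z_{N_s})$, each in $N_c$ copies. It knows $n,L,J,d,\Lambda,\mu$. It does not know $u,\nu,f,W,r$ or the labels $z_i$. It must output a classical description of an LPQC, whose layout may differ from (1).

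Constants and polynomial degrees below depend only on $J$ and $d$. We take $\varepsilon,\beta\in(0,1/2)$ throughout.

## III. Learning Theorem for Deep Latent-Conditioned Circuits

Our main result is the following.

**Theorem 1 (Efficient learning of deep LPQCs).** *Fix $J\in(0,\pi/4]$ and $d\ge1$, and let $Q$ be the ensemble of Sec. II with $\mu>0$. Put $\Gamma=K\Lambda/(\mu\varepsilon\beta)$, and assume $\log\Gamma\le c\sqrt n$ for a sufficiently small constant $c>0$. There is a quantum algorithm, with $N_s$, $N_c$ and running time all $\mathrm{poly}(\Gamma)$, that outputs an LPQC whose ensemble $\widehat Q$ satisfies*
$$
\mathcal W_1(Q,\widehat Q)\le\varepsilon
$$
*with probability at least $1-\beta$ over $u$, $W$, the samples and the measurements.*

For large $n$, the assumption holds whenever $L,\Lambda,1/\mu,1/\varepsilon,1/\beta$ are polynomial in $n$. Theorem 1 rests on a statement about two states.

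**Theorem 2 (Two nearby states suffice).** *Fix $J\in(0,\pi/4]$. There are constants $c,c'>0$ for which the following holds. Fix vectors $w_e\in\mathbb R^3$ with $0<\gamma\le|w_e|\le1$ for every location $e$. Let $\psi$ be the output of (1) with independent Haar-random gates $u_e$, and let $\psi'$ be the output with gates $u_ee^{-i\delta w_e\cdot\sigma}$. Put $\Gamma_0=K/(\gamma\varepsilon\beta)$, and assume*
$$
\log\Gamma_0\le c\sqrt n,\qquad 0<\delta\le\Gamma_0^{-c'}.
$$
*Given $\gamma,\delta$ and copies of $\psi$ and $\psi'$, an algorithm running in time $\mathrm{poly}(\Gamma_0/\delta)$ outputs, with probability at least $1-\beta$, a circuit preparing $\psi$ to trace distance $\varepsilon$. The algorithm does not know $u$ or $w$, and the layout of its output does not depend on the data.*

*Proof sketch.* The argument has four steps.

1. *Reading the tangent operator* (Sec. III A). We have $|\psi'\rangle\approx(1-i\delta H)|\psi\rangle$ for a Hermitian $H$. Because $\psi$ is scrambled, overlaps between $\psi$ and $\psi'$ give Pauli coefficients of $H$.
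2. *Identifying a layer* (Sec. III B). The component of $H$ on two qubits that have just crossed is a rank-two matrix. Its singular vectors include the axes of their gate.
3. *Stable peeling* (Sec. III C). To first order, all earlier errors merely rotate this matrix. The new estimate therefore compensates for them. We remove all but logarithmically many layers, and learn the rest as a matrix product state (Sec. III D).
4. *Finding neighbors* (Sec. III E). In fixed latent dimension, almost every member of a polynomial-size sample has a neighbor to which Theorem 2 applies.

We now give the details.

### A. Reading the Tangent Operator

Sections III A–D use the setting of Theorem 2. *Slice $t$* is the moment immediately before $R_t$. Define
$$
V_L=R_L,\qquad V_{t-1}=V_tC_tR_{t-1},\qquad A(t)=V_tAV_t^\dagger .
$$
Thus $A(t)$ is the operator $A$, inserted at slice $t$ and evolved to the output. To view an output operator at slice $t$ means to undo this evolution. For $e=(q,t)$, put
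$$
E_e=(w_e\cdot\sigma_q)(t),\qquad H=\sum_eE_e .
$$
The vector $|\psi'\rangle$ is obtained from $|\psi\rangle$ by an ordered product of the unitaries $e^{-i\delta E_e}$. Hence $|\psi'\rangle=(1-i\delta H)|\psi\rangle+O(K^2\delta^2)$.

For Hermitian $A$, define the real linear functional
$$
g(A)=\delta^{-1}\operatorname{Im}\operatorname{Tr}(A\psi\psi').
$$
Write $\langle A\rangle=\langle\psi|A|\psi\rangle$. Expanding $\langle\psi'|A|\psi\rangle\langle\psi|\psi'\rangle$ gives, for $K\delta\le1$,
$$
g(A)=\operatorname{Re}\langle HA\rangle-\langle H\rangle\langle A\rangle+O(K^2\delta\|A\|). \tag{3}
$$
In particular, $|g(A)|=O(K\|A\|)$. If $A$ is also an efficiently implementable unitary, a Hadamard test of $(A\otimes1)\,\mathrm{SWAP}$ on the two data registers estimates $g(A)$. Accuracy $\zeta$ costs $O((\delta\zeta)^{-2})$ repetitions, times a logarithmic factor for confidence.

The following scrambling estimate is proved in Appendix A.

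**Lemma 3 (Loss of memory).** *There are constants $c_0,\ell_0>0$ with the following property. Let $\ell_0\le\ell\le\sqrt n/3$, $\eta=e^{-c_0\ell}$, and $\mathcal U=C_tR_{t-1}\cdots C_{t-\ell+1}R_{t-\ell}$. For every fixed traceless operator $A$ and every fixed operator $B$,*
$$
\mathbb E\,\bigl|\operatorname{Tr}(A\,\mathcal UB\,\mathcal U^\dagger)\bigr|^2\le\eta^2\|A\|^2\|B\|_1^2 .
$$

By conditioning, the lemma also applies when $A$ and $B$ depend on gates outside these $\ell$ layers.

### B. Local Structure of the Tangent Operator

Put
$$
s=\sin2J,\qquad D=\operatorname{diag}(\cos2J,\cos2J,1),\qquad \hat Z=(0,0,1)^{\mathsf T}.
$$
A direct calculation gives
$$
C_{ab}\,(x\cdot\sigma_a)\,C_{ab}^\dagger=(Dx)\cdot\sigma_a+s\,\bigl((\hat Z\times x)\cdot\sigma_a\bigr)Z_b, \tag{4}
$$
and the same identity holds with $a$ and $b$ exchanged. Let $O_e\in\mathrm{SO}(3)$ satisfy $u_e(x\cdot\sigma)u_e^\dagger=(O_ex)\cdot\sigma$. Define
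$$
x_{q,0}=w_{q,0},\qquad v_{q,t}=O_{q,t-1}x_{q,t-1},\qquad x_{q,t}=w_{q,t}+Dv_{q,t}. \tag{5}
$$
For a gate $(a,b)$ of $C_t$, define a matrix and the corresponding operator by
$$
M=s\bigl[(\hat Z\times v_{a,t})\hat Z^{\mathsf T}+\hat Z(\hat Z\times v_{b,t})^{\mathsf T}\bigr],\qquad
\mathsf M=\sum_{j,k}M_{jk}\sigma_a^j\sigma_b^k . \tag{6}
$$

For $t\ge2$, let $b'$ be the partner of $a$ in $C_{t-1}$, and let $M'$ be the matrix (6) of that gate. Let $a'$ be the partner of $b'$ in $C_t$. At slice $t$ these qubits occupy consecutive positions in the order $b',a',b,a$. Define
$$
N=O_{a,t-1}M'O_{b',t-1}^{\mathsf T}D,\qquad
\mathsf N=C_{ab}\Bigl(\sum_{j,k}N_{jk}\sigma_a^j\sigma_{b'}^k\Bigr)C_{ab}^\dagger . \tag{7}
$$

Let $\mathcal P_2$ be the set of Pauli strings with support exactly $\{a,b\}$. Let $\mathcal P_3$ consist of the strings supported in $\{b',b,a\}$ whose support contains $b'$ and at least one other qubit.

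Finally, let $F=y\cdot\sigma_q$ be inserted at a slice $t'>t$. Its *transport* to slice $t$ is
$$
F^\circ=\bigl(O_{q,t}^{\mathsf T}D\cdots O_{q,t'-1}^{\mathsf T}D\,y\bigr)\cdot\sigma_q . \tag{8}
$$

**Lemma 4 (Exact identities on the line).** *Consider the same circuit on an infinite line, with arbitrary single-qubit gates and finitely many nonzero $w_e$. For every gate $(a,b)$ of $C_t$ with $t\ge2$:*

1. *$\tau(HP(t))=\tau(\mathsf MP)$ for $P\in\mathcal P_2$.*
2. *$\tau(HP(t))=\tau(\mathsf NP)$ for $P\in\mathcal P_3$.*
3. *For $P\in\mathcal P_2$, every $F$ as above, and every location $e$,*
$$
\tau\bigl(E_e[F(t'),P(t)]\bigr)=\tau\bigl(E_e[F^\circ(t),P(t)]\bigr). \tag{9}
$$

*Proof.* Call a Pauli string *outgoing* if its leftmost nontrivial qubit is a left-mover and its rightmost one is a right-mover. Call it *incoming* if the leftmost is a right-mover and the rightmost is a left-mover. Strings of either kind have weight at least two.

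In the next layer, each end of an outgoing string meets a qubit on which the string is trivial. By (4), both ends remain nontrivial. The string therefore evolves into a combination of outgoing strings with the same end qubits, whose width is larger by two.

Equation (4) also shows that a weight-one operator evolves into a weight-one operator on the same qubit plus outgoing strings. Reversing time gives the same statements with incoming strings. Consequently, viewed at slice $t$:

- An insertion at a slice at most $t$ is a weight-one operator plus outgoing strings.
- An insertion $F$ at a later slice is $F^\circ$ plus incoming strings.

The weight-one part of the sum of the $E_e$ inserted up to slice $t$ is $\sum_qx_{q,t}\cdot\sigma_q$.

*Part 1.* Strings in $\mathcal P_2$ are outgoing and have width two. They can arise only from weight-one operators just before $C_t$. Equation (4) gives (6).

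*Part 2.* The leftmost qubit of a string in $\mathcal P_3$ is the left-mover $b'$, so the string is not incoming. If it occurs in $H$, it is outgoing with ends $b'$ and $a$. It must then come from a string with support $\{b',a\}$ at slice $t-1$. By the argument for Part 1, these strings have coefficient matrix $M'$. Apply $R_{t-1}$ and $C_t$, and keep the part that is trivial on $a'$. This gives (7).

*Part 3.* Suppose first that $e$ lies at a slice at most $t$. It suffices to show that, for an incoming string $S$, the product $SP$ is neither outgoing nor of weight one. Let $q_1,q_2$ be the left and right ends of $S$. Their directions imply $q_1\ne b$ and $q_2\ne a$.

If $q_1$ is left of $b$, it is also the left end of $SP$, so $SP$ is not outgoing. A second qubit survives in $SP$: it is $q_2$ if $q_2$ is right of $a$, and $a$ otherwise. If $q_1$ is not left of $b$, then $q_2$ is right of $a$. In this case $SP$ contains $b$ and has the left-mover $q_2$ as its right end. The claim follows in both cases.

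Now suppose that $e$ lies after slice $t$. A nonzero commutator of a string with a single-qubit operator has the same support as the string. The right side of (9) therefore vanishes, since $[F^\circ,P]$ consists of outgoing strings.

The left side equals $\tau(P(t)[E_e,F(t')])$. At the earlier of the two insertion slices, one entry of this commutator has weight one. The other consists of weight-one and incoming strings. The commutator also consists of such strings, and keeps this form when evolved back to slice $t$. It is thus orthogonal to $P$. ∎

We next transfer these identities to the measurable functional $g$ on the ring.

**Lemma 5 (Readout).** *Let $K\delta\le1$, and let $\ell,\eta$ be as in Lemma 3, with $c_0$ small enough. With probability at least $1-\beta/4$, the following hold up to an additive error*
$$
\zeta=O(K^3\eta/\beta+K^2\delta),
$$
*simultaneously for all gates of $C_t$ with $t>2\ell$ and all single-qubit Paulis $F$ at slices $t'>t$:*
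$$
\begin{aligned}
g(P(t))&\approx\tau(\mathsf MP)&&(P\in\mathcal P_2),\\
g(P(t))&\approx\tau(\mathsf NP)&&(P\in\mathcal P_3),\\
g\bigl(i[F(t'),P(t)]\bigr)&\approx\tau\bigl(\mathsf M\,i[F^\circ,P]\bigr)&&(P\in\mathcal P_2).
\end{aligned}
$$

*Proof.* Call a random variable *small* if its mean absolute value is $O(\eta)$.

*Step 1: From the state to the trace.* Let $A$ be one of the arguments of $g$ above. Viewed at slice $t$, it is traceless, has norm at most two, and depends only on later gates. By Lemma 3, $\langle A\rangle$ is small.

Suppose $e$ lies at a slice at most $t-\ell$. Viewed at slice $t-\ell$, the operators $\psi E_e$ and $2^{-n}E_e$ depend only on earlier gates and have trace norm at most one. Lemma 3 shows that $\langle E_eA\rangle$ and $\tau(E_eA)$ are both small.

For any other $e$, the product $E_eA$ viewed at slice $t-\ell$ depends only on later gates. Apply Lemma 3 to its traceless part, using the layers between slices $t-2\ell$ and $t-\ell$. This shows that $\langle E_eA\rangle-\tau(E_eA)$ is small. By (3),
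$$
g(A)=\tau(HA)+O(K^2\delta)+\Delta_A,\qquad \mathbb E|\Delta_A|=O(K\eta).
$$

*Step 2: From the ring to the line.* Consider at most three insertions, each of width at most four, whose slices differ by at most $2\ell$. During these layers they reach at most $3(4\ell+4)$ positions. Since $n\ge9\ell^2$ and $\ell_0$ is large, we can cut the ring at an untouched place. Their correlation is then exactly its value on the line.

If $e$ is more than $\ell$ slices from $t$, Lemma 3 shows that $\tau(E_eP(t))$ is small. Its contribution to (6) or (7) is small as well. Indeed, for Haar-random $O\in\mathrm{SO}(3)$,
$$
\mathbb E|DOx|^2=(1-2s^2/3)|x|^2, \tag{10}
$$
and a nonzero contribution contains at least $\ell-1$ independent factors $DO$. Parts 1 and 2 of Lemma 4 handle the remaining terms.

*Step 3: Commutators.* Equation (9) holds exactly if its three slices lie within distance $2\ell$. Otherwise, a gap of more than $\ell$ layers separates one traceless insertion from the other two. By cyclicity, each trace on the left of (9) pairs that insertion with a product of the other two. We may replace this product by its traceless part, and Lemma 3 shows that the result is small.

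The right side of (9) is also small in this case. Either $t'-t>\ell$, so that $\|F^\circ\|$ is small by (10), or $e$ is more than $\ell$ slices from $t$, so that Step 2 applies. Now sum (9) over $e$. Since $i[F^\circ,P]$ is a bounded combination of strings in $\mathcal P_2$, Step 2 gives the third formula.

There are $O(K^2)$ formulas. Apart from $O(K^2\delta)$, each has mean absolute error $O(K\eta)$. Markov's inequality applied to the sum of these errors proves the lemma. ∎

The signals must also be nondegenerate. Let $\Pi=\operatorname{diag}(1,1,0)$.

**Lemma 6 (Nondegeneracy).** *Put $\omega=\beta/(100K)$ and $\lambda=s^2\gamma\omega^5$. With probability at least $1-\beta/4$, for every gate of $C_t$ with $t\ge2$, the three singular values of $M$ differ pairwise by at least $\lambda$, and $s\|\Pi N\|_F\ge\lambda$.*

*Proof.* Any coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$.

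Given $x_{q,t-1}$, the component of $Dv_{q,t}$ along $w_{q,t}$ is thus uniform on an interval centered at zero. If $|x_{q,t}|<\gamma\omega$, this component is within $\gamma\omega$ of $-|w_{q,t}|$. That requires an interval of half-length at least $\gamma/2$, so it has probability at most $2\omega$.

The singular values of $M$ are $s|\Pi v_{a,t}|$, $s|\Pi v_{b,t}|$ and $0$. Condition on $x_{a,t-1}$ and $x_{b,t-1}$, with both norms at least $\gamma\omega$. The directions of $v_{a,t}$ and $v_{b,t}$ are independent and uniform. For $h$ uniform on $[-1,1]$, the variable $\sqrt{1-h^2}$ lies in a given interval of length $\vartheta$ with probability at most $\sqrt{2\vartheta}$. Each of the three gaps is therefore below $s\gamma\omega^3$ with probability at most $2\omega$. This argument also applies at $t=1$.

Finally,
$$
\|\Pi N\|_F\ge|\Pi O_{a,t-1}M'O_{b',t-1}^{\mathsf T}\hat Z|.
$$
The two rotations are independent of each other and of $M'$. Each loses more than a factor $\omega$ with probability at most $\omega$. Hence $\|\Pi N\|_F\ge\omega^2\|M'\|$, except with probability $2\omega$. The gap bound gives $\|M'\|\ge s\gamma\omega^3$. The total failure probability is at most $10K\omega\le\beta/4$. ∎

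### C. Stable Peeling

The learner maintains a known circuit $\widehat V_t$, starting from $\widehat V_L=1$. For $t=L,L-1,\dots,2\ell+1$, it treats each gate $(a,b)$ of $C_t$ as follows.

1. Estimate the matrix $\widehat M_{jk}=g(\widehat V_t\sigma_a^j\sigma_b^k\widehat V_t^\dagger)$.
2. Let $(l_1,l_1')$ and $(l_2,l_2')$ be its two leading pairs of left and right singular vectors. Form eight candidate pairs of axes,
$$
(\hat n_a,\hat n_b)=(\pm l_1,\pm l_2')\quad\text{or}\quad(\pm l_2,\pm l_1').
$$
3. For each candidate put $\widehat C=e^{-iJ(\hat n_a\cdot\sigma_a)(\hat n_b\cdot\sigma_b)}$, and estimate the score
$$
\Bigl(\sum_Pg\bigl(\widehat V_t\widehat CP\widehat C^\dagger\widehat V_t^\dagger\bigr)^2\Bigr)^{1/2}.
$$
The sum runs over those $P\in\mathcal P_3$ that are nontrivial on $b$.
4. Select a candidate of least score. For $q=a,b$, choose a unitary $T_q$ with $T_qZT_q^\dagger=\hat n_q\cdot\sigma$.

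It then sets $\widehat V_{t-1}=\widehat V_t\bigl(\bigotimes_qT_q\bigr)C_t$.

**Lemma 7 (Errors do not accumulate).** *Let $c_1>0$ be a sufficiently small constant and put $\kappa=c_1\varepsilon\lambda/K^3$. Assume the events of Lemmas 5 and 6. Assume also that $\zeta$ and all errors in estimating $g$ are at most $c_1\lambda\kappa$. Then, for $t_0=\min(L,2\ell)$, there is a product $S$ of single-qubit unitaries with*
$$
\|\widehat V_{t_0}-V_{t_0}S\|\le K\kappa .
$$

*Proof.* Write $\Omega(\xi)=e^{-i\xi\cdot\sigma/2}$. Given vectors $\xi_{q,t}\in\mathbb R^3$, define a perturbed circuit by
$$
\widetilde V_L=R_L,\qquad
\widetilde V_{t-1}=\widetilde V_t\Bigl(\bigotimes_q\Omega(\xi_{q,t})\Bigr)C_tR_{t-1}.
$$
Define the transported errors by
$$
y_{q,L}=0,\qquad y_{q,t-1}=O_{q,t-1}^{\mathsf T}D\,(y_{q,t}+\xi_{q,t}). \tag{11}
$$
We show by downward induction that the $\xi_{q,t'}$ with $t'>t$ can be chosen so that
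$$
\widehat V_t=\widetilde V_tS_t,\qquad |\xi_{q,t'}|\le\kappa,\qquad |y_{q,t}|\le\kappa/2, \tag{12}
$$
where $S_t=\bigotimes_qS_{q,t}$ is a product of single-qubit unitaries. At $t=L$, take $S_L=R_L^\dagger$. The implicit constants below do not depend on $c_1$.

*Step 1: Earlier errors only rotate $M$.* For $e=(q,t')$ with $t'>t$, put $F_e=\xi_e\cdot\sigma_q/2$. For $P\in\mathcal P_2$,
$$
\widetilde V_tP\widetilde V_t^\dagger=P(t)-i\sum_e[F_e(t'),P(t)]+O(K^2\kappa^2).
$$
Equations (8) and (11) give $\sum_eF_e^\circ=\sum_qy_{q,t}\cdot\sigma_q/2$. Apply $g$ and use Lemma 5. That lemma holds for a fixed Pauli basis, so by linearity it applies even though the $\xi_e$ depend on the data. With $\Omega_y=\Omega(y_{a,t})\otimes\Omega(y_{b,t})$ and $\|M\|=O(K)$, we obtain
$$
g(\widetilde V_tP\widetilde V_t^\dagger)=\tau(\mathsf M\,\Omega_yP\Omega_y^\dagger)+O(K^3\kappa^2+\zeta).
$$
Let $\Sigma_q\in\mathrm{SO}(3)$ be the rotation induced by $\Omega(y_{q,t})S_{q,t}$. Since $K^3\kappa^2\le c_1\lambda\kappa$, the estimated matrix satisfies
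$$
\widehat M=\Sigma_a^{\mathsf T}M\Sigma_b+O(c_1\lambda\kappa). \tag{13}
$$

*Step 2: The candidates.* We use Wedin's perturbation bound [8]. If a singular value is separated by $\lambda$ from zero and from the other singular values, a perturbation $\Delta$ changes its singular vectors by $O(\|\Delta\|/\lambda)$, up to sign.

In (6), $\hat Z$ is the left singular vector for one nonzero singular value and the right singular vector for the other. By (13) and Lemma 6, four candidates therefore satisfy
$$
\Sigma_q\hat n_q=\pm\hat Z+O(c_1\kappa),\qquad q=a,b, \tag{14}
$$
with all four choices of signs. For the other four candidates, $\Sigma_b\hat n_b$ is within $O(c_1\kappa)$ of a unit vector perpendicular to $\hat Z$.

*Step 3: The selection.* Put $\widetilde C=S_t\widehat CS_t^\dagger$. We have $\|\widetilde V_t-V_t\|\le K\kappa$, and conjugation by $S_t$ preserves supports. By Lemma 5, the score equals, up to $O(K^2\kappa)$, the $\|\cdot\|_\tau$-norm of the part of $\widetilde C^\dagger\mathsf N\widetilde C$ that is nontrivial on $b$.

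The axes of $\widetilde C$ are within $O(\kappa)$ of the ideal axes in Step 2, and $\|\mathsf N\|_\tau=O(K)$. We may thus use the ideal axes, with total error $O(K^2\kappa)=O(c_1\lambda)$. There are three cases.

- If (14) holds with equal signs, then $\widetilde C=C_{ab}$. The ideal score is zero by (7).
- If (14) holds with opposite signs, then $\widetilde C=C_{ab}^\dagger$. Equation (4) with $2J$ in place of $J$ gives the ideal score $\sin(4J)\|\Pi N\|_F\ge2\lambda\cos2J$.
- If the axis on $b$ is perpendicular to $\hat Z$, let $\sigma_\perp$ be the corresponding spin operator on $b$. The part of $\mathsf N$ that anticommutes with $\sigma_\perp$ is its part containing $Z_b$, whose norm is $s\|\Pi N\|_F$. Since $\widetilde C$ commutes with $\sigma_\perp$, conjugation preserves the norm of the anticommuting part. That part is nontrivial on $b$, so the ideal score is at least $\lambda$.

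For small $c_1$, the selected candidate satisfies (14). Its two signs are equal unless $J=\pi/4$.

*Step 4: The update cancels the transported error.* By (14),
$$
\Omega(y_{q,t})S_{q,t}T_q=\Omega(\chi_q)\Phi_q,\qquad |\chi_q|=O(c_1\kappa),
$$
for a unitary $\Phi_q$ with $\Phi_qZ\Phi_q^\dagger=\pm Z$. Define $\xi_{q,t}$ near zero by $\Omega(\xi_{q,t})=\Omega(-y_{q,t})\Omega(\chi_q)$. The logarithm is Lipschitz near the identity, so
$$
|\xi_{q,t}+y_{q,t}|=O(c_1\kappa)\le\kappa/2 .
$$
Hence $|\xi_{q,t}|\le\kappa$, and (11) gives $|y_{q,t-1}|\le\kappa/2$.

If the signs agree, $\Phi_a\otimes\Phi_b$ commutes with $C_{ab}$. If they differ, it conjugates $C_{ab}$ to $C_{ab}^\dagger$. In that case $J=\pi/4$, so $C_{ab}^\dagger=C_{ab}\cdot iZ_aZ_b$. In both cases $(\bigotimes_q\Phi_q)C_t=C_t\Phi'$ for a product $\Phi'$ of single-qubit unitaries. Therefore
$$
\widehat V_{t-1}=\widetilde V_{t-1}R_{t-1}^\dagger\Phi',
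$$
which proves (12) at $t-1$. Finally, $\|\widetilde V_{t_0}-V_{t_0}\|\le K\kappa$. ∎

### D. Proof of the Two-State Theorem

The remaining layers are handled by the sequential method of Cramer et al. [9]. Appendix B proves the robust form that we need.

**Lemma 8 (Robust matrix product state tomography).** *Let $k<n$. Suppose that the unit vector $|\phi\rangle$ is within Euclidean distance $\varepsilon/\sqrt{2n}$ of a vector with Schmidt rank at most $2^k$ across every cut of a known linear order. From copies of $\phi$, one can find a circuit preparing it to trace distance $\varepsilon$ in time $\mathrm{poly}(n,2^k,1/\varepsilon,\log(1/\beta))$, with failure probability at most $\beta/4$. The layout depends only on $n$, $k$ and the order.*

*Proof of Theorem 2.* Both $\lambda$ and $\kappa$ are at least $\Gamma_0^{-O(1)}$. We can therefore choose $\ell=O(\log\Gamma_0)$ and $c'$ so that $K\delta\le1$ and $\zeta\le c_1\lambda\kappa$. For small $c$, we have $\ell\le\sqrt n/3$.

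Run the peeling procedure. It uses $O(K)$ values of $g$, which we estimate to accuracy $c_1\lambda\kappa$ with total failure probability $\beta/4$. This takes time $\mathrm{poly}(\Gamma_0/\delta)$.

By Lemma 7, $\widehat V_{t_0}^\dagger|\psi\rangle$ is within $K\kappa\le\varepsilon/\sqrt{2n}$ of the state at slice $t_0$, up to single-qubit unitaries. Order the qubits by their positions at that slice. Each layer has at most two gates across a given cut, and each gate has operator Schmidt rank at most four. The Schmidt ranks of the state are thus at most $16^{t_0}\le2^{8\ell}$.

Apply Lemma 8 to $\widehat V_{t_0}^\dagger|\psi\rangle$ with $k=8\ell$, and append $\widehat V_{t_0}$ to the resulting circuit. Since $2^k=\mathrm{poly}(\Gamma_0)$, the running time is as claimed. The four failure probabilities sum to $\beta$. ∎

### E. Proof of the Learning Theorem

*Proof of Theorem 1.* Let $\alpha$ be a small constant multiple of $\varepsilon\beta$. Set
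$$
\Lambda'=\Lambda+\sqrt{Kd/\alpha},\qquad \varrho=\frac{\alpha}{2\Lambda},\qquad
\gamma=\frac{\alpha\mu\varrho}{K\Lambda'\sqrt d}.
$$
Divide the latent cube into $m^d$ equal cells, and put $\delta=\Lambda'\sqrt d/m$. Since $\gamma$ does not depend on $m$, we can choose $m=\mathrm{poly}(\Gamma)$ so that $K\delta\le\alpha$ and Theorem 2 applies with accuracy and failure probability $\alpha$. Take $N_s=\lceil m^d/\alpha^2\rceil$.

**(i) The sample approximates the target.** By Markov's inequality, all rows of $W$ have norm at most $\sqrt{Kd/\alpha}$, except with probability $\alpha$. On this event, each angle varies by at most $\delta$ within a cell. States in one cell are then within trace distance $K\delta\le\alpha$.

The expected total variation error of the empirical cell frequencies is at most $\frac12\sqrt{m^d/N_s}$. Hence the empirical ensemble $Q_s$ satisfies
$$
\mathbb E\,\mathcal W_1(Q,Q_s)=O(\alpha).
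$$

**(ii) Most samples have a suitable neighbor.** Fix $i$, and let $j$ be the first other sample in the same cell. Since $p(1-p)^{N_s-1}\le1/N_s$ for every cell mass $p$, such a sample exists except with probability $m^d/N_s\le\alpha$.

Given a cell of mass $p$, the probability that $|z_i-z_j|\le\varrho/m$ is at most $\Lambda(2\varrho/m)^d/p$. Averaging over cells bounds the probability of this event by $\Lambda(2\varrho)^d\le\alpha$.

Outside this event, and given the labels, each difference $\Delta_e=\theta_e(z_j)-\theta_e(z_i)$ is Gaussian with standard deviation at least $\mu\varrho/m$. Except with probability $\alpha$, all $K$ differences have modulus at least $\alpha\mu\varrho/(Km)=\gamma\delta$.

With probability $1-O(\alpha)$, the vectors $w_e=\Delta_e\nu_e/\delta$ therefore satisfy $\gamma\le|w_e|\le1$. Given $W$ and the labels, these vectors are fixed and the gates of $\psi(z_i)$ are independent and Haar-random. Theorem 2 applies to the pair $(\psi(z_i),\psi(z_j))$.

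**(iii) The labels are not needed.** Run the algorithm of Theorem 2 on every ordered pair of distinct samples. For each $i$, estimate the fidelity of each resulting candidate with $\psi(z_i)$ to accuracy $\alpha^2$, with total failure probability $\alpha$. Keep the best candidate.

Whenever some candidate has trace distance at most $\alpha$, the selected one has infidelity at most $3\alpha^2$. Its expected trace distance from $\psi(z_i)$ is therefore $O(\alpha)$.

**(iv) Assembling the LPQC.** The selected circuits share a layout, so they are described by $N_s$ parameter vectors. Take a uniform latent variable on $[0,1]$, divided into $N_s$ equal intervals. Choose a continuous piecewise-linear map that equals the $i$th parameter vector on all but an $\alpha$ fraction of the $i$th interval. A ReLU network with one hidden layer of $O(N_s)$ units computes this map. This is the latent tiling used in [1].

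The resulting ensemble satisfies $\mathbb E\,\mathcal W_1(Q,\widehat Q)=O(\alpha)\le\varepsilon\beta$. Markov's inequality completes the proof. ∎

**Corollary 9 (One copy per labeled sample).** *Under the assumptions of Theorem 1, if the labels $z_i$ are supplied, its conclusion holds with $N_c=1$ and a polynomially larger number of samples.*

*Proof.* Let the algorithm above use $N_s$ samples and $N_c$ copies of each. Divide the cube into $m_1=\mathrm{poly}(\Gamma)$ cells so small that, on the event in (i), states in one cell are within trace distance $\beta/(N_sN_c)$.

Draw $N_s$ labeled samples. Except with probability $\beta$, all lie in cells of mass at least $\beta/(N_sm_1)$. Polynomially many further samples then provide $N_sN_c$ states in each of these cells, again except with probability $\beta$. Using them in place of identical copies changes the joint input by at most $\beta$ in trace distance. The total failure probability is $O(\beta)$, and we rescale $\beta$. ∎

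## IV. Why Two States Are Needed

An *overlap query* specifies an operator $A$ with $\|A\|\le1$ and two sample indices $i,j$. Its answer is any number within a given tolerance of
$$
\operatorname{Tr}\bigl(A\,\psi(z_i)\,\psi(z_j)\bigr).
$$
We call the query *diagonal* if $i=j$. Diagonal queries give the expectation values of arbitrary bounded observables in individual samples, as in the quantum statistical query model [10].

The algorithms of Theorems 1 and 2 can be run with polynomially many overlap queries of inverse-polynomial tolerance. Only the estimates of $g$ are non-diagonal.

**Theorem 10 (Diagonal queries do not suffice).** *Consider the ensemble of Sec. II with any $\mu\in[0,1]$ and $\log(K\Lambda)\le\sqrt n$. Put $\ell=\min(L,\lfloor\sqrt n/3\rfloor)$. There are a constant $c>0$ and a valid rule for answering queries at tolerance $e^{-c\ell}$ with the following property. Every learner making at most $e^{c\ell}$ diagonal queries, with no other access to the data, achieves $\mathcal W_1(Q,\widehat Q)\le1/2$ with probability $O(e^{-c\ell})$.*

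*If $f$ is constant and $\mu=0$, the same bound holds for arbitrary overlap queries.*

*Proof.* We may assume $\ell\ge\ell_0$. Take $c=c_0/2$, so that $e^{-c\ell}=\sqrt\eta$. Answer a query by $\tau(A)$ whenever this is valid, and by its exact value otherwise.

Condition on $W$, the labels and the learner's randomness. The run in which every answer is $\tau(A)$ has queries and an output $\widehat Q_0$ that do not depend on $u$. By Lemma 3 and Markov's inequality, each of these answers is invalid with probability at most $4\eta$. The actual run therefore outputs $\widehat Q_0$, except with probability $4\sqrt\eta$.

The Lipschitz bound gives a grid $\mathcal G$ of latent points, depending on $W$ but not on $u$, such that every $\psi(z)$ is within trace distance $1/4$ of a grid state. Its expected size is $O((K^2\Lambda)^d)=e^{O(\sqrt n)}$. Let $\bar\rho$ be the mean state of $\widehat Q_0$. The inequality $\frac12\|\rho-\psi\|_1\ge1-\operatorname{Tr}(\rho\psi)$ gives
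$$
\mathcal W_1(Q,\widehat Q_0)\ge\frac34-\sum_{z\in\mathcal G}\operatorname{Tr}\bigl(\bar\rho\,\psi(z)\bigr).
$$
Each term has mean $2^{-n}$, because $R_L$ is a layer of Haar-random gates. The right side is at most $1/2$ with probability at most $e^{O(\sqrt n)}2^{-n}$. This proves the first claim. If all samples are the same state, every query is equivalent to a diagonal one. ∎

The bound is superpolynomial whenever $L=\omega(\log n)$. Within the overlap model, a constant generator is therefore hard to learn, while adding an inverse-polynomial random dependence on one latent coordinate makes it easy.

For pure states, the optimal-transport loss of [1] and its gradients are computed from fidelities between model states and individual samples, and from derivatives of those fidelities. After normalization, all of these are diagonal queries. Theorem 10 thus also applies to training with that loss when these quantities are known only to the stated tolerance.

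## V. Related Works and Discussion

Constant-depth lattice circuits can be learned from their output states in polynomial time [11, 12]. Fefferman, Ghosh and Zhan learn logarithmic-depth random circuits from queries to the unitary [13]. Arunachalam, Huang and Sinha learn random brickwork circuits over a public random gate set from state copies, in time exponential in the depth [3]. Both works undo one layer at a time, and we take that strategy from them. Their signals lie at the edge of the full light cone, and their guarantees on these signals decay exponentially with depth. Our signal is renewed in every layer by the latent variation. Their results cover generic gates and higher-dimensional lattices, which ours do not.

The confinement of two-point correlations to light rays in dual-unitary circuits is due to Bertini, Kos and Prosen [5], and it underlies Lemma 4. The additional ingredients here are the extraction of gates from the tangent operator and the use of identity (9) to stabilize that extraction. Appendix A uses the standard Markov chain on Pauli strings [14]. Theorem 10 follows the usual variance argument for statistical queries. Comparing nearby instances of a secret computation is also the idea behind classical related-key attacks [15].

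Warm-start analyses give trainable regions near an approximate solution that is already known [16]. Work on losses between ensembles studies their discriminating power and the cost of estimating them [17]. Theorem 1 starts with no approximate solution and ends with a generator.

Theorem 2 is consistent with the hardness conjectures of [4], which concern copies of one state. It does show a vulnerability of the circuits studied here. Two devices that run the same secret circuit, with fixed calibration differences satisfying its hypotheses, allow an observer to learn how to prepare their output.

Several restrictions remain. The targets are pure, the entanglers are dual-unitary, and the running time is a polynomial whose degree grows with $d$. The learner uses singular value decompositions, so we obtain no convergence guarantee for gradient descent. The lower bound concerns overlap queries and does not cover general quantum algorithms. The main open question is whether two nearby states also suffice for generic two-qubit gates, or for the CNOT ladder of [1], where the exact identities of Lemma 4 are unavailable.

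## Appendix A: Proof of the Scrambling Estimate

We prove Lemma 3, normalizing $\|B\|_1=1$.

*Step 1: A Markov chain.* For $1\le j\le\ell$, let $B_j$ be $B$ evolved until just after the $j$th rotation layer of $\mathcal U$. For a Pauli string $P$, put
$$
\varphi_j(P)=\mathbb E|\operatorname{Tr}(PB_j)|^2 .
$$
The distribution of a Haar-random layer is unchanged by multiplying it by a Pauli string. Cross terms between different strings therefore vanish in second moments. Expand $C_t^\dagger AC_t$ in Pauli strings. Its squared coefficients sum to at most $\|A\|^2$, so it suffices to prove $\varphi_\ell(P)\le e^{-2c_0\ell}$ for every $P\ne1$.

The same cancellation and (4) give $\varphi_{j+1}(P)=\mathbb E\,\varphi_j(P')$, where $P'$ is obtained by the following backward step.

1. On each qubit, apply an independent uniform permutation to the labels $X,Y,Z$.
2. For each gate, toss an independent coin with success probability $s^2$. On success, multiply the two labels by $Z\otimes Z$ if they anticommute with it, ignoring phases.

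For fixed permutations and coins, both operations are bijections on strings.

*Step 2: Strings of large weight.* Let $P$ have support $S$. By Haar invariance, $\varphi_j(P)$ is an average over the $3^{|S|}$ strings with that support. Parseval's identity gives
$$
\sum_{\operatorname{supp}P'=S}|\operatorname{Tr}(P'B_j)|^2\le2^{|S|}\|\operatorname{Tr}_{S^c}B_j\|_F^2\le2^{|S|}.
$$
Thus, for all $j\ge1$,
$$
\varphi_j(P)\le(2/3)^{|S|}. \tag{15}
$$
This settles the case $|S|\ge\ell$. Otherwise, since $n\ge9\ell^2$, the ring has at least $8\ell$ consecutive positions outside $S$. We cut it in the middle of this run. For $\ell$ steps, the chain evolves as on a line.

*Step 3: An outward-moving end.* Directions now refer to backward time. Put $p=2s^2/3$ and $k=\lfloor(\ell-1)/2\rfloor$.

If the leftmost nontrivial qubit moves left, it meets only trivial qubits and remains leftmost and nontrivial. Call it the *leader*. If it moves right, its partner becomes a leader in the next step with probability at least $p$. Indeed, a trivial partner becomes nontrivial with probability $p$, and a nontrivial partner stays so with probability at least $2/3$. A leader therefore exists after $k$ steps, except with probability $(1-p)^k$.

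*Step 4: The leader creates entropy.* Condition on the string at that time, and suppose it has a leader. In the next $k$ steps, the leader meets $k$ trivial qubits. It leaves a label $Z$ on each independently with probability $p$. Record these events as a vector in $\{0,1\}^k$. Each vector has probability at most $p_*^k$, where $p_*=\max(p,1-p)<1$.

Fix all permutations and coins that do not involve the leader. The final string on the other qubits is a function of this vector. The function is injective: undoing the steps in reverse order, we read the last bit from the leader's last partner, reset that label, and invert the remaining bijections. Moreover, the vector affects only a fixed window of at most $2k$ positions. It is therefore determined by the final labels in that window.

For a sufficiently small constant $c_2>0$, the number of vectors producing total weight at most $c_2k$ is at most
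$$
\sum_{j\le c_2k}\binom{2k}{j}3^j\le p_*^{-k/2}.
$$
Their total probability is at most $p_*^{k/2}$. Since $\ell-2k\ge1$, we can apply (15) after these $2k$ steps. We obtain
$$
\varphi_\ell(P)\le(1-p)^k+p_*^{k/2}+(2/3)^{c_2k}.
$$
This is at most $e^{-2c_0\ell}$ for suitable $c_0$ and all $\ell\ge\ell_0$. ∎

## Appendix B: Robust Tomography of the Remaining Layers

We prove Lemma 8. Put $\varepsilon_1=\varepsilon/\sqrt{2n}$ and $\varepsilon_2=\varepsilon^2/(4n)$. Starting from $|\phi_0\rangle=|\phi\rangle$, we construct subnormalized vectors $|\phi_i\rangle$ on qubits $i+1,\dots,n$.

At step $i<n-k$, estimate the unnormalized marginal of $\phi_{i-1}$ on qubits $i,\dots,i+k$ to trace-norm error $\varepsilon_2$. Choose a unitary $A_i$ on these qubits that maps the leading $2^k$ eigenvectors of the estimate into the subspace where qubit $i$ is zero. Set
$$
|\phi_i\rangle=\langle0|_i\,A_i|\phi_{i-1}\rangle .
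$$

All maps applied before step $i$ are contractions acting on the first $i+k$ qubits. Hence $|\phi_{i-1}\rangle$ is within $\varepsilon_1$ of a vector with Schmidt rank at most $2^k$ across the cut after qubit $i+k$. The eigenvalues of its marginal beyond the largest $2^k$ therefore sum to at most $\varepsilon_1^2$. The step decreases the squared norm by at most $\varepsilon_1^2+2\varepsilon_2$.

At step $i=n-k$, the marginal is the entire remaining vector. Estimate it to the same accuracy, and choose $A_i$ to map the leading eigenvector of the estimate to $|0^{k+1}\rangle$. Projecting onto this vector loses at most $2\varepsilon_2$.

Later unitaries do not act on qubits already projected, so
$$
|\langle0^n|A_{n-k}\cdots A_1|\phi\rangle|^2\ge1-n(\varepsilon_1^2+2\varepsilon_2)=1-\varepsilon^2 .
$$
The reversed circuit prepares $\phi$ to trace distance at most $\varepsilon$.

Each Pauli coefficient of each marginal is the expectation in $\phi$ of an efficiently measurable observable of norm at most one. Estimating all of them takes the stated time. Finally, every $(k+1)$-qubit unitary can be compiled in time $2^{O(k)}$ into a fixed layout of $O(4^k)$ CNOT gates and single-qubit rotations [18]. This gives a common layout for all outputs. ∎
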